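\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\neff}{n_{\mathrm{e}}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\mh}{\widehat{m}}

\title{Limits to the Consistency of the $k$-Nearest Neighbor Regressor under Systematic Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when nonparametric regression is possible from a systematic sample of $n$ units drawn from a sorted list of $N$ independent and identically distributed units. When nothing is assumed about the sorting variable, the effective sample size is $n^2/N$. The $k$-nearest neighbor regressor is consistent for all bounded distributions if and only if $N/n\ll k\ll n$. If $n^2/N$ does not tend to infinity, no estimator computed from the sample and the sorting variable is consistent for all such distributions, although sample means remain consistent. For Lipschitz regression functions of $d\geq2$ covariates and $n^2\geq N$, the minimax mean squared error is of order $(n^2/N)^{-2/(d+2)}$, and the $k$-nearest neighbor regressor attains it. The upper bounds rest on a distribution-free variance inequality for systematic sampling.
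\end{abstract}

\section{Introduction}

The $k$-nearest neighbor ($k$-NN) regressor estimates the mean response at a point by averaging over the $k$ observations closest to that point. It needs almost no assumptions. For $n$ independent and identically distributed (i.i.d.) observations, \citet{stone77} proved that it is consistent for every distribution with a square-integrable response when $k\to\infty$ and $k/n\to0$. For a Lipschitz regression function of $d\geq2$ bounded covariates, a suitable $k$ gives a mean squared error of order $n^{-2/(d+2)}$, which is optimal \citep{stone82,gkkw,biau}.

Survey data are rarely i.i.d. \citet{hasler} establishes consistency and the same rate for a sample of $n$ units selected from a population of $N$ i.i.d.\ units, with a design that may depend on auxiliary design variables. Among other conditions, the fraction $n/N$ must converge to a number in $(0,1)$ and the sample membership indicators must be nearly uncorrelated. Hasler shows that systematic sampling violates the latter condition and leaves the extension to this design open. Other recent work on nearest neighbors concerns design-unbiased prediction \citep{zhang} and neighborhood radii for strongly mixing data \citep{gao}.

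If the order of the list is unrelated to the data, a systematic sample from an i.i.d.\ population is itself i.i.d. In practice, however, the list is first sorted on a design variable. The danger of periodicity along the list has been known since \citet{madow}, and for a fixed population the design effect can be of order $n$ \citep[see][]{chauvet}. A bad ordering can likewise make systematic resampling inconsistent in particle filters \citep{gerber}. The positive results of \citet{cochran} and \citet{iachan} assume that the ordered population is a stationary sequence, which a sorted population generally is not. Closest to our setting, \citet{wilhelm} study point processes that include the one formed by every $r$-th of $nr$ sorted uniform points, and derive their second-order inclusion densities. \citet{ziegel} compute variances for systematic sampling with cumulative location errors. We know of no earlier work that gives the condition for universal consistency, or the optimal rate, of regression from a systematic sample of a sorted population.

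This paper gives both, with no assumption on how the sorting variable relates to the other variables. All the answers depend on $n^2/N$.
\begin{enumerate}[(1)]
\item The $k$-NN regressor is universally consistent if and only if $nk/N\to\infty$ and $k/n\to0$. Stone's conditions are therefore not sufficient.
\item Some estimator based on the sample and the sorting variable is universally consistent if and only if $n^2/N\to\infty$.
\item For $d\geq2$, the minimax rate for Lipschitz regression functions is $(n^2/N)^{-2/(d+2)}$. The rate of \citet{hasler} extends to systematic sampling when $n/N$ stays away from zero. Otherwise every estimator misses that rate under some fixed distribution.
\end{enumerate}
Along the way, we show that the largest design effect for a mean is asymptotic to $N/(\pi^2n)$ when $\sqrt N\ll n\ll N$.

Several tools are borrowed. The spectral analysis of sampling with accumulating random errors goes back to \citet{shapiro}. We compare the regressor with an average over a ball of fixed probability, as \citet{chaudhuri} do. Its bias is handled by differentiation of measures, as in \citet{devroye}, and by a version of the packing argument in \citet[Chapter 2]{biau}. The diagonal argument behind (2) follows the strategy used for ergodic processes by \citet{adams} and \citet{nobel}. In (3), we pass from a minimax bound to a fixed distribution in the manner of \citet[Chapter 3]{gkkw}.

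Sections~\ref{sec:context} to~\ref{sec:conditions} describe the design, the estimator, and the conditions. Section~\ref{sec:main} states and proves the main results, using two propositions from the Appendix. Section~\ref{sec:examples} gives examples and Section~\ref{sec:closing} discusses what remains open.

\section{Context and Notation}\label{sec:context}

Consider populations $U_v=\{1,\ldots,N_v\}$, $N_v\geq2$, and sample sizes $n_v\leq N_v$ that tend to infinity with $v$. We usually drop the index $v$. The vectors $(\Xb_i,Y_i,Z_i)$, $i\in U$, are i.i.d.\ copies of $(\Xb,Y,Z)\in\mathbb R^d\times\mathbb R\times\mathbb R$, whose law $\xi$ is the \emph{model}. Let $\mu$ be the law of $\Xb$ and let $m(\xb)=\E_\xi(Y\mid\Xb=\xb)$.

The population is sorted on the design variable $Z$, called the \emph{key}, with ties broken at random. If $Z$ has distribution function $F$ and $\eta$ is an independent uniform variable, the \emph{uniform transform} $F(Z-)+\eta\{F(Z)-F(Z-)\}$ is uniformly distributed and produces this ordering. Hence we take $Z$ uniform on $[0,1)$, without loss of generality. Let $F_N$ be the empirical distribution function of the keys and $R_i=NF_N(Z_i)$ the rank of unit $i$. We write
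\[
f=\frac nN,\qquad \neff=\frac{n^2}{N},\qquad r_v=\max(1,\neff)^{-2/(d+2)}.
\]

The systematic design draws $\Theta$ uniformly on $[0,1)$, independently of the population, and selects $S=\{i:I_i=1\}$, where
\begin{equation}\label{eq:design}
I_i=\lfloor fR_i+\Theta\rfloor-\lfloor f(R_i-1)+\Theta\rfloor=\one\{\langle fR_i+\Theta\rangle<f\}
\end{equation}
and $\langle\cdot\rangle$ is the fractional part. The sample has exactly $n$ units and all inclusion probabilities equal $f$. When $N/n$ is an integer, this is the usual selection of every $(N/n)$-th unit after a random start. Summing \eqref{eq:design} over consecutive ranks shows that the empirical distribution function of the sampled keys is within $1/n$ of $F_N$. A subset of $[0,1)$ is \emph{missed} if it contains no sampled key.

A \emph{sample estimator} of $m$ may use $S$, the data $(\Xb_i,Y_i)_{i\in S}$, the keys of all $N$ units, and independent randomization. A \emph{frame estimator} may also use the covariates of all $N$ units. The symbols $\E$ and $\PP$ refer to the model, the design, and any randomization together. The risk of an estimator $\mh$ is
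\[
\Risk_v(\mh,\xi)=\E\int\{\mh(\xb)-m(\xb)\}^2\,\mu(d\xb).
\]
The estimator is \emph{consistent} for $\xi$ if $\Risk_v(\mh,\xi)\to0$ with $\xi$ held fixed. Finally, $|A|$ is the Lebesgue measure of a set $A\subset[0,1)$, $B(\xb,\rho)$ is the closed Euclidean ball, and $V_d$ is the volume of the unit ball.

\section{$k$-Nearest Neighbors Estimators}\label{sec:knn}

Fix $\xb$ and $1\leq k=k_n\leq n$. Attach an independent uniform variable to each unit to break distance ties, and let $T_i$ be the corresponding uniform transform of $\|\Xb_i-\xb\|$. Let $S_k(\xb)$ consist of the $k$ sampled units with the smallest $T_i$. As the inclusion probabilities are equal, the survey-weighted regressor of \citet{hasler} is
\[
\mh_n(\xb)=\frac1k\sum_{i\in S_k(\xb)}Y_i.
\]
We compare it with a nonrandom local average. For $t=k/n$, define
\[
m_t(\xb)=\E(Y_1\mid T_1\leq t),\qquad \rho_t(\xb)=\min\{\rho\geq0:\mu(B(\xb,\rho))\geq t\}.
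\]
The probability $\PP(T_1\leq t\mid\Xb_1)$ is one inside the sphere of radius $\rho_t(\xb)$ around $\xb$, zero outside it, and constant on it. Thus $m_t(\xb)$ is a convex combination of the $\mu$-averages of $m$ over the open and the closed ball of that radius.

The role of $\neff$ can be seen informally. The number of population keys in an interval of length $\ell$ fluctuates by about $\sqrt{N\ell}$. While this is small compared with the sampling step $N/n$, that is, while $\ell\ll1/\neff$, the sampled keys stay close to a lattice of spacing $1/n$. The sample therefore resembles $\neff$ rigid pieces of lattice, and a suitable model turns each piece into a cluster.

\section{Conditions}\label{sec:conditions}

We use the following conditions.
\begin{enumerate}[({A}1):]
\item $\Xb\in[0,1]^d$ and $Y\in[0,1]$.
\item $|m(\xb)-m(\xb')|\leq L\|\xb-\xb'\|$ on the support of $\mu$, for a given $L>0$.
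\item $\Xb$ is uniform on $[0,1]^d$.
\item $nk_n/N\to\infty$.
\item $k_n/n\to0$.
\end{enumerate}

Condition (A1) is assumed throughout, so we may restrict attention to estimators with values in $[0,1]$. An estimator is \emph{universally consistent} if it is consistent for every model satisfying (A1). Up to scaling, (A1) and (A2) are the assumptions that \citet{hasler} places on the model. All our counterexamples satisfy (A3), so none of them relies on an irregular covariate distribution.

Condition (A4) says that the number of neighbors grows faster than the sampling step. When $f$ stays away from zero, it reduces to $k_n\to\infty$.

Design \eqref{eq:design} is non-informative in the sense of Condition (C6) of \citet{hasler}, since it depends on the population only through the keys. We do not assume any of the other design conditions of that paper, namely (C4), (C5), and (C7) to (C9).

\section{Consistency and Rate of Convergence}\label{sec:main}

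\subsection{Upper Bounds}

\begin{proposition}\label{prop:upper}
Let $t=k/n$.
\begin{enumerate}[(i)]
\item For every $\xb$, $\ \E\{\mh_n(\xb)-m_t(\xb)\}^2\leq 4N/(nk)$.
\item Suppose that (A2) holds. If $d\geq2$, or if (A3) holds, then
\[
\Risk_v(\mh_n,\xi)\leq\frac{8N}{nk}+C_dL^2\Big(\frac kn\Big)^{2/d},
\]
where $C_d$ depends only on $d$. If $d=1$ and (A3) is not assumed, the bound holds with $k/n$ in place of $(k/n)^2$.
\item If (A4) and (A5) hold, $\mh_n$ is universally consistent.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The variables $g_{1i}=\{Y_i-m_t(\xb)\}\one\{T_i\leq t\}$ and $g_{2i}=\one\{T_i\leq t\}-t$ have mean zero and variances at most $t/4$ and $t$. The sets $S_k(\xb)$ and $\{i\in S:T_i\leq t\}$ are nested, and their sizes differ by $|\sum_{i\in S}g_{2i}|$. Since $|Y_i-m_t(\xb)|\leq1$,
\[
k\,|\mh_n(\xb)-m_t(\xb)|\leq\Big|\sum_{i\in S}g_{1i}\Big|+\Big|\sum_{i\in S}g_{2i}\Big|.
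\]
By Proposition~\ref{prop:variance} in the Appendix, the second moment of each sum is at most $5N/3$ times the variance of a summand. Minkowski's inequality gives the bound $(3/2)^2(5/3)Nt/k^2\leq4N/(nk)$.

(ii) By (i),
\begin{equation}\label{eq:split}
\Risk_v(\mh_n,\xi)\leq\frac{8N}{nk}+2\int(m_t-m)^2\,d\mu,
\end{equation}
and (A2) gives $|m_t-m|\leq L\rho_t$. Under (A3), $\rho_t\leq\sqrt d\,t^{1/d}$ and we are done.

For general $\mu$ and $\yb\in\mathbb R^d$, put $A_\yb=\{\xb\in[0,1]^d:\|\xb-\yb\|<\rho_t(\xb)/2\}$. If $\xb\in A_\yb$, the ball $B(\yb,\|\xb-\yb\|)$ contains $\xb$ and lies in $B(\xb,2\|\xb-\yb\|)$, whose mass is less than $t$. So $A_\yb$ is covered by concentric balls of mass less than $t$, and $\mu(A_\yb)\leq t$. As $\rho_t\leq\sqrt d$ on $[0,1]^d$, the set $A_\yb$ is empty for $\yb$ outside a cube of side $1+\sqrt d$. By Fubini's theorem,
\[
V_d\int(\rho_t/2)^d\,d\mu=\int\mu(A_\yb)\,d\yb\leq(1+\sqrt d)^d\,t.
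\]
Conclude with Jensen's inequality if $d\geq2$, and with $\rho_t^2\leq\rho_t$ if $d=1$.

(iii) As $t\to0$, $\rho_t\to0$ on the support of $\mu$. The Lebesgue--Besicovitch theorem states that, for $\mu$-almost every $\xb$, the $\mu$-averages of $m$ over balls centered at $\xb$ tend to $m(\xb)$ as the radius tends to zero. Hence $m_t\to m$ almost everywhere. Apply dominated convergence in \eqref{eq:split}.
\end{proof}

\subsection{Sets Missed by the Sample}

The lower bounds all use the periodic set
\[
H_n=\{z\in[0,1):\langle nz\rangle\geq1/4\}.
\]
A \emph{comb} is a set $J\cap H_n$, where $J\subset[0,1)$ is an interval. We call $|J|$ its \emph{span}. A comb of span $1/\neff$ contains about $3N/(4n)$ sampled keys on average. Nevertheless, it is missed with probability bounded away from zero.

\begin{lemma}\label{lem:miss}
For every $\tau>0$ there are $f_\tau,c_\tau\in(0,1/16]$ such that, if $f\leq f_\tau$, each comb of span at most $\tau/\neff$ is missed with probability at least $c_\tau$.
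\end{lemma}

\begin{proof}
Let $J$ have left end $z_0$ and length $\ell$. Put $\Delta(z)=n\{F_N(z)-z\}$, and let $G$ be the event that $\sup_{z\in J}|\Delta(z)-\Delta(z_0)|\leq1/16$. The variable $\Theta'=\langle-\Theta-\Delta(z_0)\rangle$ is uniform and independent of the keys. Since $fR_i=nZ_i+\Delta(Z_i)$, Equation \eqref{eq:design} shows that every sampled unit satisfies
\[
nZ_i\equiv\Theta'+\theta_i-\{\Delta(Z_i)-\Delta(z_0)\}\pmod1\qquad\text{for some }\theta_i\in[0,f).
\]
Suppose that $f\leq1/16$, $G$ occurs, and $\Theta'\in[1/16,1/8]$. Then the right-hand side lies in $[0,1/4)$ whenever $Z_i\in J$. So the comb is missed with probability at least $\PP(G)/16$.

It remains to show that $\PP(G)$ cannot tend to zero along a sequence of triples $(n,N,J)$ with $f\to0$ and $\neff\ell\leq\tau$. Let $K$ be the number of population keys in $J$. Let $D_K\leq1$ be the Kolmogorov distance between their empirical distribution and the uniform distribution on $J$, with $D_0=0$. Then
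\[
\sup_{z\in J}|\Delta(z)-\Delta(z_0)|\leq f|K-N\ell|+fKD_K.
\]
The variable $f(K-N\ell)$ is a sum of independent centered terms bounded by $f$, and its variance is at most $f^2N\ell=\neff\ell\leq\tau$. Along a subsequence, it converges in law to a centered, possibly degenerate, normal variable. Along that subsequence, the event $\{f|K-N\ell|\leq1/32\}$ has probability bounded away from zero. On this event, $f^2K\leq\tau+1$.

Condition on such a value of $K$. If $K\leq1/(32f)$, then $fKD_K\leq1/32$. Otherwise $K>1/(32f)\to\infty$ and $fKD_K\leq\sqrt{\tau+1}\,\sqrt KD_K$. By Kolmogorov's theorem, $\sqrt KD_K$ converges in law to the maximum modulus of a Brownian bridge, which gives positive mass to every interval $(0,\varepsilon)$. In both cases, the conditional probability that $fKD_K\leq1/32$ is bounded away from zero. So is $\PP(G)$ along the subsequence.
\end{proof}

\begin{lemma}\label{lem:cut}
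Let $u>0$. An interval $A\subset[0,1)$ with $|A|\geq\max(3/n,2u)$ contains at least $|A|/(4u)$ disjoint combs of measure $u$ and span at most $\max(3/n,2u)$.
\end{lemma}

\begin{proof}
Every interval $J$ with $|J|\geq3/n$ satisfies $|J\cap H_n|\geq\frac34(|J|-1/n)\geq|J|/2$. Starting from the left end of $A$, cut off consecutive intervals $J$ with $|J\cap H_n|=u$. Each has length at most $\max(3/n,2u)$. Their number is at least $\lfloor|A|/(2u)\rfloor\geq|A|/(4u)$.
\end{proof}

\subsection{Necessity of the Conditions on $k_n$}

\begin{proposition}\label{prop:necessary}
If (A4) or (A5) fails, there is a model satisfying (A3) for which $\mh_n$ is not consistent. If only (A4) fails, the model can be chosen with $m\equiv1/2$.
\end{proposition}

\begin{proof}
Suppose that $k/n\geq2\delta>0$ for infinitely many $v$. Take $\Xb$ uniform and let $Y$ indicate that its first coordinate is at most $\delta$. For these $v$, $\E\,\mh_n(\xb)\leq k^{-1}\E\sum_{i\in S}Y_i=n\delta/k\leq1/2$, so the risk is at least $\delta/4$. Next, if $Y$ is a fair coin independent of $(\Xb,Z)$, the risk is $1/(4k)$. This settles the case where $k$ does not tend to infinity.

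We may thus assume that $k/n\to0$, $k\to\infty$, and $nk/N\leq\tau$ for all $v$ in an infinite set $\mathcal V$. Along $\mathcal V$, $f\leq\tau/k\to0$. Put $b=8\cdot4^d/V_d$, which exceeds $3$, and $\tau'=2^db\tau$.

\emph{Step 1: the model.} We build nested partitions $\mathcal P_0,\mathcal P_1,\ldots$ of $[0,1/2)$. The pieces of $\mathcal P_j$ are finite unions of intervals, have equal measure, and are labeled bijectively by the closed dyadic subcubes of $[0,1]^d$ of some side $h_j$. Start with one piece and $h_0=1$.

Given $\mathcal P_{j-1}$, take $v_j\in\mathcal V$ larger than the previous indices. With $n$ and $k$ evaluated at $v_j$, let $h_j$ be the power of $2$ for which $w=h_j^d$ satisfies $bk/n\leq w<2^dbk/n$. Choose $v_j$ so large that $f\leq f_{\tau'}$, $h_j<h_{j-1}$, and every interval making up $\mathcal P_{j-1}$ has length at least $w$. Apply Lemma~\ref{lem:cut} with $u=w/2$ to each of these intervals. Divide what remains of each old piece into finite unions of intervals of measure $w/2$. Label the new pieces inside an old piece by the subcubes of its label.

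At least a quarter of the pieces of $\mathcal P_j$ are then combs of span at most $w$. Since $\neff w\leq2^db\,nk/N\leq\tau'$, Lemma~\ref{lem:miss} shows that each of them is missed at stage $v_j$ with probability at least $c_{\tau'}$.

For $z\in[0,1/2)$, let $\psi(z)$ be the unique point common to the labels of the pieces containing $z$. If $z$ is uniform, its label at each level is uniform, so $\psi(z)$ is uniform on $[0,1]^d$. Define the model as follows. If $Z<1/2$, put $Y=0$ and $\Xb=\psi(Z)$. If $Z\geq1/2$, put $Y=1$ and draw $\Xb$ uniformly, independently of $Z$. Then (A3) holds and $m\equiv1/2$.

\emph{Step 2: the risk at stage $v_j$.} Let the cube $Q$ label one of the combs above. Let $\xb$ lie in the open cube with the same center and half the side. The ball $B(\xb,h_j/4)$ lies in the interior of $Q$ and has volume at least $8k/n$.

With probability tending to one, at least $n/4$ sampled units have $Z_i\geq1/2$. Given the keys and $S$, the number of these units in the ball is then binomial with mean at least $2k$. By Chebyshev's inequality, it is at least $k$ with probability at least $1-2/k$. If the comb is missed, no sampled unit with $Y_i=0$ lies in the interior of $Q$. Hence $\PP\{\mh_n(\xb)=1\}\geq c_{\tau'}-o(1)$, uniformly over such $\xb$. These points fill a volume of at least $2^{-d}/4$, and so $\liminf_j\Risk_{v_j}(\mh_n,\xi)\geq2^{-d}c_{\tau'}/16$.
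\end{proof}

\subsection{Lower Bounds for All Estimators}

Conditions (A4) and (A5) are compatible only if $\neff\to\infty$. Below this threshold, changing the estimator does not help.

\begin{proposition}\label{prop:impossible}
Suppose that $\liminf_v n^2/N<\infty$. For every sample estimator, there is a model satisfying (A3) for which it is not consistent.
\end{proposition}

\begin{proof}
There are $\tau$ and an infinite set $\mathcal V$ on which $\neff\leq\tau$ and $f=\neff/n\leq f_\tau$. By Lemma~\ref{lem:miss}, for $v\in\mathcal V$ the whole set $H_n$ is missed with probability at least $c_\tau$. Suppose, for a contradiction, that $\mh$ is consistent for all models satisfying (A3).

\emph{Step 1: three families of models.} Represent $\Xb$ by the sequence $\beta_1,\beta_2,\ldots$ that interlaces the binary digits of its coordinates. Then $\Xb$ is uniform when these digits are independent fair coins. In Step 2 we split the digit positions into consecutive blocks of lengths $\lambda_1,\lambda_2,\ldots$. We also choose step functions $\phi_j:[0,1)\to\{0,1\}$ such that $\phi_1(Z),\phi_2(Z),\ldots$ are independent fair coins.

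Let $\alpha=(\alpha_1,\alpha_2,\ldots)$ select one position in each block. In each model below, $Y$ is a fair coin independent of $Z$. The digits at the selected positions are given in the table, where $\oplus$ is addition modulo $2$. All other digits, and those marked ``coin'', are fair coins independent of everything else.
\begin{center}
\begin{tabular}{lccc}
\toprule
Model & $\beta_{\alpha_l}$, $l<j$ & $\beta_{\alpha_j}$ & $\beta_{\alpha_l}$, $l>j$\\
\midrule
$\xi_\alpha$ & $Y\oplus\phi_l(Z)$ & $Y\oplus\phi_j(Z)$ & $Y\oplus\phi_l(Z)$\\
$\xi'_{\alpha,j}$ & $Y\oplus\phi_l(Z)$ & $Y\oplus\phi_j(Z)$ & coin\\
$\xi''_{\alpha,j}$ & $Y\oplus\phi_l(Z)$ & $Y$ & coin\\
\bottomrule
\end{tabular}
\end{center}
All these models satisfy (A3). Under $\xi_\alpha$, the digits are independent fair coins even given $Y$, so $m\equiv1/2$. Under $\xi''_{\alpha,j}$, the response is a digit of $\Xb$, so $|m-1/2|\equiv1/2$.

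\emph{Step 2: the inductive choices.} Suppose that $\lambda_l$, $v_l$, and $\phi_l$ are chosen for $l<j$. Put $\lambda_j=4^j2^{n_{v_{j-1}}}$, with $v_0=n_{v_0}=0$. As $\alpha$ varies, there are only finitely many models $\xi''_{\alpha,j}$, and they do not involve $\phi_j$ or any later choice. Fix a finite partition of $[0,1)$ into intervals on which $\phi_1,\ldots,\phi_{j-1}$ are constant. Choose $v_j\in\mathcal V$, with $v_j>v_{j-1}$ and $n_{v_j}>n_{v_{j-1}}$, such that these intervals have length at least $3/n_{v_j}$ and
\begin{equation}\label{eq:decoy}
\Risk_{v_j}(\mh,\xi''_{\alpha,j})\leq1/j\qquad\text{for all }\alpha.
\end{equation}
By Lemma~\ref{lem:cut} with $n=n_{v_j}$, each interval contains a comb of exactly half its measure. Let $\phi_j$ indicate the union of these combs. Then $\phi_j(Z)$ is a fair coin independent of the earlier ones, and $\phi_j$ vanishes outside $H_{n_{v_j}}$.

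\emph{Step 3: comparison at stage $v_j$.} Write $n=n_{v_j}$, and let $G_j$ be the event that $\|\mh-1/2\|_{L^2([0,1]^d)}\geq1/4$. By \eqref{eq:decoy}, the triangle inequality, and Markov's inequality, $G_j$ has probability at least $1-16/j$ under $\xi''_{\alpha,j}$. Generate the data under $\xi'_{\alpha,j}$ and $\xi''_{\alpha,j}$ from the same keys, responses, coins, and $\Theta$. If $H_n$ is missed, then $\phi_j(Z_i)=0$ for all $i\in S$ and the estimator receives the same input in both models. Therefore
\[
\PP_{\xi'_{\alpha,j}}(G_j)\geq c_\tau-16/j.
\]

Now draw the $\alpha_l$ independently and uniformly in their blocks. Condition on $\alpha_1,\ldots,\alpha_j$, the keys, the responses, $S$, and the digits in the first $j$ blocks. These have the same law under $\xi_\alpha$ and $\xi'_{\alpha,j}$. For $l>j$, the digits of the sampled units in block $l$ form an $n\times\lambda_l$ binary matrix, and in both models these matrices are conditionally independent.

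Under $\xi'_{\alpha,j}$, each matrix is uniform. Under $\xi_\alpha$, one uniformly chosen column is replaced by a fixed vector. The likelihood ratio is $2^n/\lambda_l$ times the number of columns equal to that vector. Under the uniform law, it has mean one and variance at most $2^n/\lambda_l\leq4^{-l}$. The total variation distance for block $l$ is thus at most $2^{-l}$. Summing over $l>j$ gives
\[
\E_\alpha\PP_{\xi_\alpha}(G_j)\geq c_\tau-16/j-2^{-j}.
\]
By the reverse Fatou lemma, some $\alpha$ satisfies $\limsup_j\PP_{\xi_\alpha}(G_j)\geq c_\tau$. Since $m\equiv1/2$ under $\xi_\alpha$, we obtain $\limsup_v\Risk_v(\mh,\xi_\alpha)\geq c_\tau/16$, a contradiction.
\end{proof}

The next result shows that the rate in Proposition~\ref{prop:upper} cannot be improved, even with the covariates of the whole population. Let $\Xi_L$ be the class of models satisfying (A1) to (A3).

\begin{proposition}\label{prop:lower}
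Let $\mh$ be any frame estimator.
\begin{enumerate}[(i)]
\item If $n\geq6$, then $\sup_{\xi\in\Xi_L}\Risk_v(\mh,\xi)\geq c\,r_v$, where $c>0$ depends only on $d$ and $L$.
\item For every positive sequence $\varepsilon_v\to0$, there is a single model $\xi\in\Xi_L$ such that
\[
\limsup_{v\to\infty}\frac{\Risk_v(\mh,\xi)}{\varepsilon_vr_v}=\infty.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $j\geq1$, let $A_j=[2^{-j},2^{1-j})$ and $\Omega_j=A_j\times[0,1)^{d-1}$. A \emph{$j$-component} is a conditional law of $(\Xb,Y)$ given $Z=z$, for $z\in A_j$, that satisfies (A1) and has two further properties. First, $\Xb$ is uniform on $\Omega_j$ given $Z\in A_j$. Second, $\E(Y\mid\Xb=\xb,Z\in A_j)$ is $L$-Lipschitz on the closure of $\Omega_j$ and equals $1/2$ on its boundary. Choosing one component for each $j$ defines a model in $\Xi_L$.

Proposition~\ref{prop:component} in the Appendix provides, for each $v$ with $n_v\geq3\cdot2^j$, a random $j$-component such that
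\begin{equation}\label{eq:component}
\Risk_v(\mh,\xi)\geq c'8^{-j}r_v\quad\text{with probability at least }c',
\end{equation}
whatever the other components are. Here $c'>0$ depends only on $d$ and $L$. Taking $j=1$ proves (i).

For (ii), choose $v_1<v_2<\cdots$ with $n_{v_j}\geq3\cdot2^j$ and $\varepsilon_{v_j}\leq8^{-j}/j$. Draw the components independently, using the construction for stage $v_j$ in component $j$. By Fubini's theorem, \eqref{eq:component} holds at $v=v_j$ for each $j$. Hence, with probability at least $c'$, the inequality $\Risk_{v_j}(\mh,\xi)\geq c'j\,\varepsilon_{v_j}r_{v_j}$ holds for infinitely many $j$.
\end{proof}

\begin{corollary}\label{cor:main}
The following statements hold under systematic sampling.
\begin{enumerate}[(i)]
\item The $k$-NN regressor is universally consistent if and only if (A4) and (A5) hold.
\item A universally consistent sample estimator exists if and only if $n^2/N\to\infty$.
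\item Let $d\geq2$ and $n\geq6$. The minimax risk over the models satisfying (A2) lies between two positive multiples of $r_v$, with constants depending only on $d$ and $L$. The $k$-NN regressor with $k=\lceil nr_v^{d/2}\rceil$ attains this order.
\item Let $d\geq2$. Some estimator has risk $O(n^{-2/(d+2)})$ for every fixed model satisfying (A2) if and only if $\liminf_v n/N>0$.
\end{enumerate}
Parts (iii) and (iv) hold for both sample and frame estimators, and also for $d=1$ if (A3) is added.
\end{corollary}

\begin{proof}
Part (i) combines Propositions~\ref{prop:upper} and~\ref{prop:necessary}. In (ii), necessity is Proposition~\ref{prop:impossible}. For sufficiency, $k=\min(n,\lceil\sqrt N\rceil)$ satisfies (A4) and (A5).

The lower bound in (iii) is Proposition~\ref{prop:lower}(i). The upper bound is trivial if $\neff<1$. If $\neff\geq1$, then $1\leq n/\neff\leq nr_v^{d/2}\leq n$, so $r_v^{d/2}\leq k/n\leq2r_v^{d/2}$. Hence $N/(nk)=n/(\neff k)\leq r_v$ and $(k/n)^{2/d}\leq4r_v$, and Proposition~\ref{prop:upper} applies.

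Sufficiency in (iv) follows from (iii), since $\neff=fn$. For necessity, pass to a subsequence along which $f\to0$. Apply Proposition~\ref{prop:lower}(ii) with $\varepsilon_v=\max(1/n,f)^{2/(d+2)}$, for which $\varepsilon_vr_v=n^{-2/(d+2)}$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Common Choices of the Number of Neighbors}

The table applies Corollary~\ref{cor:main}(i) to three choices of $k_n$. The first is used in the empirical studies of \citet{hasler} and the second is rate optimal for i.i.d.\ data when $d\geq2$. The third is universally consistent whenever any sample estimator is.
\begin{center}
\begin{tabular}{ll}
\toprule
$k_n$ & Universally consistent if and only if\\
\midrule
$\lfloor n^{1/2}\rfloor$ & $n/N^{2/3}\to\infty$\\
$\lceil n^{2/(d+2)}\rceil$ & $n/N^{(d+2)/(d+4)}\to\infty$\\
$\min(n,\lceil N^{1/2}\rceil)$ & $n/N^{1/2}\to\infty$\\
\bottomrule
\end{tabular}
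\end{center}
\citet{hasler} gives $n=\sqrt N$ as an example that violates the condition on the sampling fraction. For systematic sampling, this is exactly the order at which universal consistency becomes impossible.

\subsection{Sample Means}

There is no such threshold for means. Fix a model and a bounded function $g$ of $(\Xb,Y,Z)$. Let $\gamma(Z)=\E(g\mid Z)$, and take a continuous $\gamma_0$ on $[0,1]$ with $\|\gamma-\gamma_0\|_{L^2}\leq\varepsilon$. The sample mean of $g-\gamma(Z)$ has second moment $O(1/n)$, by conditional independence given the keys. The sample mean of $(\gamma-\gamma_0)(Z)$ has second moment at most $\varepsilon^2$, by Jensen's inequality. The sample mean of $\gamma_0(Z)$ tends to $\int\gamma_0$, because the distribution function of the sampled keys is within $1/n$ of $F_N$. So the sample mean of $g$ tends to $\E g$ in $L^2$ whenever $n\to\infty$, however fast $N$ grows.

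\subsection{One Unit per Stratum}

The loss is caused by the single random start. Let $N/n$ be an integer, split the same sorted list into $n$ strata of equal size, and draw one unit independently from each. Let $g$ be centered with variance $\sigma^2$. The sum $\sum_{i\in S}g_i$ has design mean $f\sum_{i\in U}g_i$ and design variance at most $f\sum_{i\in U}g_i^2$, so its second moment is at most $2n\sigma^2$. The proof of Proposition~\ref{prop:upper} then gives \eqref{eq:split} with $9/k$ in place of $8N/(nk)$. For this design, Stone's conditions suffice and the i.i.d.\ rates hold at every sampling fraction.

\section{Closing Remarks}\label{sec:closing}

Under systematic sampling from a sorted i.i.d.\ population, the worst-case guarantees for nonparametric regression are those of a sample of size $n^2/N$. The conditions of \citet{hasler} on joint inclusion and on the neighborhoods are not needed for this design, whereas a nonvanishing sampling fraction is necessary for the i.i.d.\ rate. Our counterexamples oscillate along the list at the sampling frequency. They show what can be guaranteed when the sorting variable is unrestricted, and they do not imply that a typical survey suffers this loss.

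Several questions are not settled here. We have treated equal inclusion probabilities and bounded responses, and it would be useful to cover systematic sampling proportional to size. Proposition~\ref{prop:impossible}, unlike Proposition~\ref{prop:lower}, makes no claim about frame estimators. One could also ask how much smoothness in the key is needed to restore the effective sample size $n$.

\begin{thebibliography}{99}
\bibitem[Adams and Nobel(1998)]{adams} Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes. \emph{Annals of Probability}, 26:794--804.
\bibitem[Biau and Devroye(2015)]{biau} Biau, G. and Devroye, L. (2015). \emph{Lectures on the Nearest Neighbor Method}. Springer.
\bibitem[Chaudhuri and Dasgupta(2014)]{chaudhuri} Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. \emph{Advances in Neural Information Processing Systems}, 27.
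\bibitem[Chauvet(2012)]{chauvet} Chauvet, G. (2012). On a characterization of ordered pivotal sampling. \emph{Bernoulli}, 18:1320--1340.
\bibitem[Cochran(1946)]{cochran} Cochran, W. G. (1946). Relative accuracy of systematic and stratified random samples for a certain class of populations. \emph{Annals of Mathematical Statistics}, 17:164--177.
\bibitem[Devroye(1981)]{devroye} Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. \emph{Annals of Statistics}, 9:1310--1319.
\bibitem[Gao et~al.(2026)]{gao} Gao, Y., Hou, Y., and Lin, Z. (2026). Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.
\bibitem[Gerber et~al.(2019)]{gerber} Gerber, M., Chopin, N., and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. \emph{Annals of Statistics}, 47:2236--2260.
\bibitem[Gy\"orfi et~al.(2002)]{gkkw} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
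\bibitem[Hasler(2026)]{hasler} Hasler, C. (2026). Consistency of the $k$-nearest neighbor regressor under complex survey designs. arXiv preprint, March 2026.
\bibitem[Iachan(1983)]{iachan} Iachan, R. (1983). Asymptotic theory of systematic sampling. \emph{Annals of Statistics}, 11:959--969.
\bibitem[Madow and Madow(1944)]{madow} Madow, W. G. and Madow, L. H. (1944). On the theory of systematic sampling, I. \emph{Annals of Mathematical Statistics}, 15:1--24.
\bibitem[Nobel(1999)]{nobel} Nobel, A. B. (1999). Limits to classification and regression estimation from ergodic processes. \emph{Annals of Statistics}, 27:262--273.
\bibitem[Shapiro and Silverman(1960)]{shapiro} Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. \emph{Journal of the Society for Industrial and Applied Mathematics}, 8:225--248.
\bibitem[Stone(1977)]{stone77} Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics}, 5:595--620.
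\bibitem[Stone(1982)]{stone82} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10:1040--1053.
\bibitem[Wilhelm et~al.(2017)]{wilhelm} Wilhelm, M., Till\'e, Y., and Qualit\'e, L. (2017). Quasi-systematic sampling from a continuous population. \emph{Computational Statistics \& Data Analysis}, 105:11--23.
\bibitem[Zhang et~al.(2026)]{zhang} Zhang, L.-C., Tam, S.-M., Sanguiao-Sande, L., Yung, W., and Holmberg, A. (2026). On design-unbiased algorithmic machine learning. arXiv:2606.28795.
\bibitem[Ziegel et~al.(2010)]{ziegel} Ziegel, J., Baddeley, A., Dorph-Petersen, K.-A., and Jensen, E. B. V. (2010). Systematic sampling with errors in sample locations. \emph{Biometrika}, 97:1--13.
\end{thebibliography}

\appendix
\section*{Appendix: Propositions~\ref{prop:variance} and~\ref{prop:component}}

\begin{proposition}\label{prop:variance}
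Let $(g_i,Z_i)$, $i\in U$, be i.i.d.\ and independent of $\Theta$, with $g_i$ real, $\E g_i=0$, and $0<\E g_i^2=\sigma^2<\infty$. Put $\gamma(z)=\E(g_i\mid Z_i=z)$. Then
\[
\E\Big(\sum_{i\in S}g_i\Big)^2\leq n\sigma^2+\frac{2N}{3}\int_0^1\gamma^2\leq\frac{5N}{3}\sigma^2.
\]
If $f\to0$ and $\neff\to\infty$, the supremum of the design effect $\E(\sum_{i\in S}g_i)^2/(n\sigma^2)$ over all such variables is asymptotic to $N/(\pi^2n)$. It is attained asymptotically by $g_i=\cos(2\pi nZ_i)$.
\end{proposition}

\begin{proof}
For integers $a\neq0$, put $\zeta_a=e^{2\pi\ii af}$, $s_a=\sin(\pi af)$, and $w_a=s_a^2/(\pi a)^2$. The number $w_a$ is the squared modulus of the $a$-th Fourier coefficient of the indicator of $[0,f)$. Integrating over $\Theta$ in \eqref{eq:design} and using Parseval's identity, we obtain
\[
\E(I_1I_2\mid Z_1,\ldots,Z_N)=f^2+\sum_{a\neq0}w_a\zeta_a^{|R_1-R_2|}.
\]
Given $Z_1$ and $Z_2$, the variable $|R_1-R_2|-1$ is binomial with parameters $N-2$ and $|Z_1-Z_2|$. Hence $\E(I_1I_2\mid Z_1,Z_2)=f^2+\kappa(|Z_1-Z_2|)$, where
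\[
\kappa(u)=\sum_{a\neq0}w_a\kappa_a(u),\qquad\kappa_a(u)=\zeta_a(1-u+u\zeta_a)^{N-2}.
\]
Since $\zeta_a^N=1$, we have $\kappa_a(1-u)=\kappa_{-a}(u)=\overline{\kappa_a(u)}$. So $\kappa$ is real, $\kappa(1-u)=\kappa(u)$, and $\kappa(|z-z'|)=\kappa(\langle z-z'\rangle)$ is a convolution kernel on the circle. Its Fourier coefficients are
\[
\widehat\kappa(l)=2\,\mathrm{Re}\sum_{a\neq0}w_aJ_a(l),\qquad J_a(l)=\int_0^{1/2}\kappa_a(u)e^{-2\pi\ii lu}\,du.
\]
Given the keys, the $g_i$ are independent of each other and of $S$. As $\int\gamma=0$, it follows that
\begin{equation}\label{eq:spectral}
\E\Big(\sum_{i\in S}g_i\Big)^2=n\sigma^2+N(N-1)\sum_{l\neq0}\widehat\kappa(l)\,|\widehat\gamma(l)|^2.
\end{equation}
For $u\leq1/2$, we have $|1-u+u\zeta_a|^2=1-4u(1-u)s_a^2\leq1-2us_a^2$. Therefore
\begin{equation}\label{eq:term}
w_a|J_a(l)|\leq\frac{s_a^2}{\pi^2a^2}\int_0^{1/2}(1-2us_a^2)^{(N-2)/2}\,du\leq\frac1{N\pi^2a^2}.
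\end{equation}
Summing over $a\neq0$ gives $|\widehat\kappa(l)|\leq2/(3N)$. With \eqref{eq:spectral}, this proves the inequality.

Now let $f\to0$ and $\neff\to\infty$. Fix $a$ and $y>0$, put $u=y/\neff$, and let $K$ be binomial with parameters $N-2$ and $u$. By the Lindeberg central limit theorem, $f(1+K-Nu)$ converges in law to a centered normal variable with variance $y$. Thus
\[
e^{-2\pi\ii anu}\kappa_a(u)=\E\,e^{2\pi\ii af(1+K-Nu)}\longrightarrow e^{-2\pi^2a^2y}.
\]
For large $v$, we have $|\kappa_a(u)|\leq e^{-(N-2)us_a^2}\leq e^{-y}$ for all $y\leq\neff/2$. Also $Nw_a/\neff\to1$. Substitute $u=y/\neff$ in $J_a(l)$. Apply dominated convergence to the integral, and then to the sum over $a$ using \eqref{eq:term}. Uniformly in $l$, this gives
\[
N\widehat\kappa(l)=\sum_{a\neq0}\frac{a^2}{\pi^2a^4+(l-an)^2/\neff^2}+o(1).
\]
For each $l$, at most one $a$ has $|l-an|<n/2$. Its term is at most $1/\pi^2$, with equality when $l=\pm n$. The other terms add up to at most $\sum_{a\neq0}a^2/\{\pi^2a^4+1/(4f^2)\}$, which tends to zero. So $\sup_lN\widehat\kappa(l)$ and $N\widehat\kappa(\pm n)$ both tend to $1/\pi^2$. The last two claims follow from \eqref{eq:spectral}, because $n=o(N)$.
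\end{proof}

The last proposition uses the intervals $A_j$, the slabs $\Omega_j$, and the components defined in the proof of Proposition~\ref{prop:lower}.

\begin{proposition}\label{prop:component}
There is $c'>0$, depending only on $d$ and $L$, with the following property. For $j\geq1$ and $3\cdot2^j\leq n\leq N$, there is a random $j$-component, taking finitely many values, such that \eqref{eq:component} holds for every frame estimator and every fixed choice of the other components.
\end{proposition}

\begin{proof}
\emph{Step 1: pieces that are often missed.} Let $f_3$ and $c_3$ be the constants of Lemma~\ref{lem:miss} for $\tau=3$. Let $q$ be the smallest positive multiple of $2^j$ with $q^{d+2}\geq2\neff/f_3$. Then
\begin{equation}\label{eq:q}
q\leq2^j+(2\neff/f_3)^{1/(d+2)}\leq2^j(1+1/f_3)\,r_v^{-1/2}.
\end{equation}
Put $u=q^{-d-2}$ and $M=2^{-j}q^{d+2}$. By Lemma~\ref{lem:cut}, we can partition $A_j$ into $M$ pieces of measure $u$, at least $M/4$ of which are combs of span at most $\max(3/n,2u)\leq3/\neff$.

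Each of these combs is missed with probability at least $c_3$. For $f\leq f_3$, this is Lemma~\ref{lem:miss}. For $f>f_3$, the expected number of sampled keys in a piece is $nu=\neff u/f\leq1/2$, so the piece is missed with probability at least $1/2$.

\emph{Step 2: the component.} Tile $\Omega_j$ with $M/q^2$ cubes of side $1/q$, and assign $q^2$ pieces to each cube. Give each piece $P$ a sign $\omega_P\in\{-1,1\}$, and let $\Sigma_Q$ be the sum of the signs assigned to the cube $Q$. Put $\delta=\min(1,L/4)$. When $Z$ falls in a piece $P$ assigned to $Q$, draw $\Xb$ uniformly on $Q$ and draw $Y\in\{0,1\}$ with
\[
\PP(Y=1\mid\Xb,Z)=\tfrac12+\delta\,\omega_P\,q\operatorname{dist}(\Xb,\partial Q).
\]
Then $\Xb$ is uniform on $\Omega_j$ given $Z\in A_j$. Given $\Xb=\xb\in Q$, the $q^2$ pieces of $Q$ are equally likely. So on $Q$,
\[
m(\xb)=\tfrac12+\Sigma_Q\,e_Q(\xb),\qquad e_Q(\xb)=\delta q^{-1}\operatorname{dist}(\xb,\partial Q).
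\]
If $|\Sigma_Q|\leq4q$ for all $Q$, this function is $L$-Lipschitz and equals $1/2$ on the boundary of every cube. We therefore obtain a $j$-component. To make it random, draw the sign vectors of the cubes independently, each uniformly among those with $|\Sigma_Q|\leq4q$.

\emph{Step 3: reduction to the sums of signs.} Let $\widehat\Sigma_Q$ minimize $\|\mh-1/2-se_Q\|_{L^2(Q)}$ over $s\in[-4q,4q]$. We have $\|e_Q\|^2_{L^2(Q)}=b_d\delta^2q^{-d-4}$, where $b_d>0$ depends only on $d$. Projection onto a closed convex set is a contraction. Hence, for fixed signs $\omega$,
\begin{equation}\label{eq:reduction}
\Risk_v(\mh,\xi)\geq b_d\delta^2\,2^{-j}q^{-2}D(\omega),\qquad D(\omega)=\frac1M\sum_Q\E\{(\widehat\Sigma_Q-\Sigma_Q)^2\mid\omega\}\leq64.
\end{equation}

\emph{Step 4: the missed signs.} The joint law of all keys, all covariates, and $S$ does not depend on $\omega$. The sampled responses depend on $\omega$ only through the signs of the pieces that are not missed. Fix $Q$ and write $\Sigma_Q=\Sigma'+\Sigma''$, where $\Sigma''$ is the sum over the $M_Q$ missed pieces of $Q$.

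Let $\E_0$ be the expectation when the signs of $Q$ are instead independent and uniform, with everything else generated as before. The law of Step 2 has density at least $\one\{|\Sigma_Q|\leq4q\}$ with respect to this one. Under $\E_0$, the variable $\Sigma''$ is symmetric given $\Sigma'$ and the input of the estimator. Therefore, averaging also over $\omega$,
\begin{align*}
\E(\widehat\Sigma_Q-\Sigma_Q)^2&\geq\E_0\big[(\widehat\Sigma_Q-\Sigma'-\Sigma'')^2\,\one\{|\Sigma'|\leq2q,\ |\Sigma''|\leq2q\}\big]\\
&\geq\E_0\big[(\Sigma'')^2\,\one\{|\Sigma'|\leq2q,\ |\Sigma''|\leq2q\}\big].
\end{align*}
Given the keys and $S$, the variables $\Sigma'$ and $\Sigma''$ are independent sums of at most $q^2$ independent signs. Chebyshev's inequality gives $|\Sigma'|\leq2q$ with conditional probability at least $3/4$. The second and fourth conditional moments of $\Sigma''$ are $M_Q$ and at most $3M_Q^2$. So the conditional mean of $(\Sigma'')^2\one\{|\Sigma''|\leq2q\}$ is at least $M_Q-3M_Q^2/(4q^2)\geq M_Q/4$. It follows that
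\[
\E(\widehat\Sigma_Q-\Sigma_Q)^2\geq\tfrac3{16}\,\E M_Q.
\]
By Step 1, $\sum_Q\E M_Q\geq c_3M/4$, so the mean of $D(\omega)$ is at least $3c_3/64$. Since $D(\omega)\leq64$, the event $\{D(\omega)\geq c_3/64\}$ has probability at least $2c_3/64^2$. Combining this with \eqref{eq:q} and \eqref{eq:reduction} proves \eqref{eq:component}.
\end{proof}

\end{document}
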